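# Exact Learning of read-k monotone formulas of arbitrary depth with membership queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which monotone Boolean functions can be identified from membership queries in time polynomial in $N$, the number of variables plus the DNF size plus the CNF size. Domingo proved that read-$k$ monotone DNF formulas have this property. We remove the restriction on the depth: every function with a read-$k$ monotone formula is learnable deterministically in time $N^{\mathcal O(k^2)}$. For fixed $k$ the time remains polynomial when the gates are threshold functions with arbitrary nonnegative weights, other 2-monotonic functions, or monotone functions of bounded fan-in. The same bounds hold for equivalence testing and dualization. One algorithm achieves all of them, and it needs to know neither the formula nor $k$.

## 1 Introduction

A basic problem of exact learning [**Ang88**] is to find the minimal DNF and CNF of a monotone function $f$ of $n$ variables with membership queries. Let $d(f)$ and $c(f)$ be their sizes, and let $N=n+d(f)+c(f)$. Polynomially many queries in $N$ always suffice, but the computational problem is polynomially equivalent to monotone dualization [**BI95**, **GK99**]. For dualization, Elbassioni, Gajjala and Ray [**EGR26**] recently improved the time bound of Fredman and Khachiyan [**FK96**] to $N^{\mathcal O(\sqrt{\log N/\log\log N})}$. By a result of Kobayashi, Kurita and Wasa [**KKW26**], the order of this exponent is optimal under the Exponential Time Hypothesis. Polynomial time can therefore be expected only for subclasses.

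Domingo [**Dom96**, Theorem 6] obtained polynomial time for read-$k$ monotone DNF formulas with $k$ fixed; see also [**DMP99**]. Later work on dualization covers normal forms of logarithmic degeneracy, and so of logarithmic read [**EGM03**], of bounded conformality [**KBEG07**], and of bounded VC-dimension [**Mar24**]. Each of these conditions restricts the DNF or the CNF itself. Polynomial algorithms are also known for 2-monotonic functions [**BHIK97**, **MI97**]. For formulas of larger depth they are known in the read-once case, with AND and OR gates [**AHK93**] or unweighted threshold gates [**BHHK94**]. We know of no earlier polynomial bound even for read-twice formulas of depth three.

We prove that Domingo's theorem holds at every depth. A function computed by any read-$k$ monotone formula is learnable in time $N^{\mathcal O(k^2)}$ with at most $(n+1)(d(f)+c(f))$ membership queries (Theorem 10). For fixed $k$ the time is still polynomial if the gates are arbitrary 2-monotonic functions or arbitrary monotone functions of bounded fan-in (Theorem 14). Thus read-$k$ DNF, read-$k$ CNF, read-once threshold formulas and 2-monotonic functions all lie in one learnable class. Already for $k=2$ this class contains functions outside all the classes listed above. The gain is in the class of targets: for read-$k$ DNF itself, the bounds of [**EGM03**] depend better on $k$.

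As in [**Dom96**], the learner keeps a DNF below the target and a CNF above it, and it needs an assignment on which they differ. We show that one can always be assembled from $\mathcal O(k^2)$ of the terms and clauses already found. The pieces we assemble are the "partial predictors" of [**EGR26**], and the way we complete them resembles the completion tests of that paper. Our analysis borrows the selection rule of conspiracy-number and proof-number search in game trees [**McA88**, **AMH94**]. Our stopping rule is a local consistency test, as used in constraint satisfaction [**KV00**]. What is new is that the number of pieces is bounded independently of the size and depth of the formula (Lemmas 8, 9 and 13).

Both sizes must appear in the bound as soon as $k\ge2$. Angluin's read-twice targets $x_1y_1\vee\dots\vee x_my_m\vee T$, where the unknown term $T$ has one variable from each pair, have $m+1$ terms and require $2^m-1$ membership queries [**Ang88**]. Their duals have $m+1$ clauses and are equally hard.

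Section 2 fixes the notation and recalls the reduction from learning to equivalence testing. Section 3 gives the equivalence test and analyzes it for AND and OR gates. Section 4 treats the more general gates, and Section 5 lists open problems.

## 2 Preliminaries

We identify an assignment with the set of variables that it sets to 1, and a monotone term or clause with its set of variables. The terms of the minimal DNF of a monotone function $f$ are its minimal true assignments. The clauses of its minimal CNF are the complements of its maximal false assignments. Their numbers are $d(f)$ and $c(f)$. A *membership query* returns $f(x)$ for an assignment $x$ chosen by the learner.

A *monotone formula* is a rooted tree whose leaves are labelled by variables and whose other nodes are AND and OR gates. It is *read-$k$*, for $k\ge1$, if no variable labels more than $k$ leaves. The depth is unrestricted, so we may assume that these gates have fan-in two. We identify a node with the subformula rooted at it.

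Throughout, $h$ is a monotone DNF and $g$ is a monotone CNF on $n\ge1$ variables, with $h\Rightarrow g$. We write $M$ for $n+1$ plus the total number of their terms and clauses.

**Definition 1.** A *gap* of $(h,g)$ is an assignment $x$ with $h(x)=0$ and $g(x)=1$.

Thus $h\equiv g$ if and only if there is no gap. Let $EQU$ be a procedure that returns a gap if there is one, and "YES" otherwise. Figure 1 shows the standard combination of Angluin's algorithm with its dual.

```
algorithm LEARN
  h := 0 (no terms);  g := 1 (no clauses)
  while EQU(h, g) returns a gap x do
    if f(x) = 1 then
      shrink x to a minimal true assignment and add it to h as a term
    else
      enlarge x to a maximal false assignment and add its complement
      to g as a clause
  output h and g
```

**Fig. 1.** Learning with an equivalence test.

**Lemma 2.** [**BI95**, **Dom96**] *For every monotone $f$, LEARN outputs the minimal DNF and CNF of $f$. It asks at most $(n+1)(d(f)+c(f))$ membership queries and calls $EQU$ at most $d(f)+c(f)+1$ times. At each call, $h\Rightarrow f\Rightarrow g$ and $M\le N+1$.*

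*Proof.* An iteration uses one query for $f(x)$ and at most $n$ to shrink or enlarge $x$. It finds a term of the minimal DNF or a clause of the minimal CNF, and this term or clause is new because $x$ is a gap. When there is no gap, $h\equiv f\equiv g$. □

## 3 Learning monotone formulas

We first give a procedure $EQU$ that is correct for every pair $(h,g)$. Its running time depends on a parameter that we call the width. We then bound the width when a read-$k$ formula lies between $h$ and $g$.

### 3.1 Testing equivalence

**Definition 3.** A *positive pin* is a pair $(T,u)$, where $T$ is a term of $h$ and $u\in T$. It assigns 0 to $u$ and 1 to the other variables of $T$. A *negative pin* is a pair $(C,u)$, where $C$ is a clause of $g$ and $u\in C$. It assigns 1 to $u$ and 0 to the other variables of $C$. In both cases $u$ is the *pivot*. Pins of opposite signs are always regarded as distinct.

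A set $S$ of pins is *consistent* if no variable is assigned both values. A variable that no pin of $S$ assigns is *free* in $S$. For consistent $S$, let $S^0$ and $S^1$ be the assignments that agree with $S$ and set all free variables to 0 and to 1, respectively.

**Definition 4.** A *system* is a nonempty family $\mathcal K$ of consistent sets of pins that is closed under taking subsets. A pin $p$ is an *extension* of $S\in\mathcal K$ if $S\cup\{p\}\in\mathcal K$ and the pivot of $p$ is free in $S$. The set $S$ is *terminal* if it has no positive extension or has no negative extension. The *width* of $(h,g)$ is the least $t\ge1$ such that every system has a terminal member with at most $t$ pins.

The width is at most $n$, since we can start from the empty set and each added extension assigns a new variable. We shall often use the following consequence of the definition:

$$\text{if } S\subseteq S'\in\mathcal K,\text{ then every extension of } S' \text{ is an extension of } S. \tag{1}$$

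If $(h,g)$ has a gap, let $\mathcal G$ consist of the sets $S$ for which some gap agrees with all the pins of $S$. This family is a system. The next proposition is the usual private-edge argument for hypergraph transversals.

**Proposition 5.** *If $S$ is terminal in $\mathcal G$, then $S^0$ or $S^1$ is a gap.*

*Proof.* Suppose that $S$ has no positive extension, and let $x$ be maximal among the gaps that agree with $S$. Assume that some variable $u$ is free in $S$ and is 0 in $x$. The assignment $x\cup\{u\}$ agrees with $S$ and satisfies $g$, but it is not a gap. Hence it satisfies a term $T$ of $h$. As $x$ does not satisfy $T$, we have $u\in T$, and the pin $(T,u)$ agrees with $x$. This pin is a positive extension of $S$, a contradiction. So $x=S^1$.

If $S$ has no negative extension, the dual argument with a minimal gap shows that $S^0$ is a gap. □

```
algorithm EQU(h, g)
  for t = 1, 2, ... do
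    for each consistent set S of at most t pins do
      if S^0 or S^1 is a gap then return that gap
    K := the family of all consistent sets of at most t+1 pins
    while K has a terminal member S with at most t pins do
      delete S and all its supersets from K
    if K is empty then return "YES"
```

**Fig. 2.** The equivalence test. "Terminal" refers to the current family.

**Lemma 6.** *The algorithm of Figure 2 returns a gap if there is one, and "YES" otherwise. If $(h,g)$ has width $w$, it runs in time $M^{\mathcal O(w)}$.*

*Proof.* Suppose that a gap exists but round $t$ finds none. By Proposition 5, each member of $\mathcal G$ with at most $t$ pins has extensions of both signs in $\mathcal G$.

We claim that $\mathcal K$ keeps all members of $\mathcal G$ with at most $t+1$ pins. This holds initially. As long as it holds, a set $S$ chosen for deletion cannot belong to $\mathcal G$, because it would have extensions of both signs in $\mathcal K$. No superset of $S$ belongs to $\mathcal G$ either, and the claim follows. In particular $\emptyset$ stays in $\mathcal K$, so the answer "YES" is never wrong.

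If round $t$ ends without an answer, then $\mathcal K$ is a system with no terminal member of size at most $t$, and so $t<w$. Thus there are at most $w$ rounds. There are at most $M^2$ pins, so round $t$ takes time $M^{\mathcal O(t)}$. □

### 3.2 Learning read-k monotone formulas

Fix a system $\mathcal K$. The formulas in this subsection occur only in the analysis.

Let $A$ be a formula and let $p=(T,u)$ be a positive pin. Give the value 1 to the leaves of $A$ with labels in $T\setminus\{u\}$, and 0 to all other leaves. The *cost* $\gamma_p(A)$ is the least number of leaves labelled $u$ that must be switched to 1 so that $A$ outputs 1. It is $\infty$ if switching all of them is not enough. For a negative pin the definition is the same with 0 and 1 exchanged.

For a positive pin,

$$\gamma_p(A\wedge B)=\gamma_p(A)+\gamma_p(B),\qquad \gamma_p(A\vee B)=\min\{\gamma_p(A),\gamma_p(B)\},$$

and for a negative pin the two rules are exchanged. The read restriction is used only through the following fact:

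$$\text{if } h\Rightarrow F\Rightarrow g \text{ and } F \text{ is read-}k,\text{ then } \gamma_p(F)\le k \text{ for every pin } p. \tag{2}$$

Indeed, setting a term of $h$ to 1 forces $F=1$, setting a clause of $g$ to 0 forces $F=0$, and the pivot labels at most $k$ leaves.

We say that $S\in\mathcal K$ *settles* $A$ if, for one of the two signs, every extension of $S$ of that sign has infinite cost on $A$.

**Proposition 7.** *Let $q\in S\in\mathcal K$.*

(i) *If $\gamma_q(A)=0$, then every extension of $S$ whose sign is opposite to that of $q$ has infinite cost on $A$.*

(ii) *If $A$ is a leaf and $\gamma_q(A)$ is finite, then $S$ settles $A$.*

*Proof.* The term of a positive extension contains no variable to which $S$ assigns 0: its pivot is free, and its other variables are assigned 1 by a pin consistent with $S$. Dually, the clause of a negative extension contains no variable to which $S$ assigns 1.

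For (i), suppose that $q=(C,u)$ is negative; the other case is dual. Then $A$ outputs 0 whenever all leaves with labels in $C\setminus\{u\}$ are 0. The term of a positive extension avoids $C\setminus\{u\}$, so its cost is infinite.

For (ii), the pin $q$ assigns a value to the variable of the leaf. If the value is 0, all positive extensions have infinite cost. If it is 1, all negative extensions do. □

The next lemma is the main step. It shows that at most three pins either settle a subformula or lead to a gate whose two inputs must both be paid for, however deep that gate lies. Put $\hat\gamma_p(A)=\max\{1,\gamma_p(A)\}$.

**Lemma 8.** *Let $S\in\mathcal K$ and let $A$ be a monotone formula. There is $S'\in\mathcal K$ with $S\subseteq S'$ and $|S'\setminus S|\le3$ for which one of the following holds.*

(a) *$S'$ settles $A$.*

(b) *$A$ has a subformula $B_1\vee B_2$ such that every positive extension $p$ and every negative extension $q$ of $S'$ satisfy*

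$$\hat\gamma_p(A)\ge\min\{\hat\gamma_p(B_1),\hat\gamma_p(B_2)\},\qquad \hat\gamma_q(A)\ge\hat\gamma_q(B_1)+\hat\gamma_q(B_2).$$

(c) *$A$ has a subformula $B_1\wedge B_2$ for which the same holds with the signs exchanged.*

*Proof.* Let $D$ be a node of $A$. Each proper ancestor of $D$ in $A$ has one input that does not lead to $D$. Call this input an *AND-side* or an *OR-side* of $D$, according to the ancestor's gate. A *guard* for $D$ is a set $R$ with at most one pin of each sign such that:

- if $D$ has AND-sides, then $R$ contains a positive pin of cost 0 on all of them;
- if $D$ has OR-sides, then $R$ contains a negative pin of cost 0 on all of them.

The empty set is a guard for the root. Choose a deepest node $D$ that has a guard $R$ with $S\cup R\in\mathcal K$, and let $S_1=S\cup R$.

For a positive pin $p$, let $\sigma_p$ be the sum of its costs on the AND-sides of $D$. For a negative pin, let it be the sum over the OR-sides. By Proposition 7(i), a positive extension of $S_1$ has infinite cost on every OR-side, and a negative extension has infinite cost on every AND-side. The rules for costs therefore give

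$$\gamma_p(A)=\sigma_p+\gamma_p(D)\qquad\text{for every extension } p \text{ of } S_1. \tag{3}$$

Suppose that some extension $q$ of $S_1$ has $\gamma_q(D)=0$, or that $D$ is a leaf and some extension $q$ has finite cost on it. Then $S'=S_1\cup\{q\}$ settles $D$ by Proposition 7, and it settles $A$ by (1) and (3). If $D$ is a leaf on which no extension has finite cost, then $S_1$ itself settles $A$.

In the remaining case $D$ is a gate, and every extension of $S_1$ has cost at least 1 on $D$. Take $S'=S_1$. We treat $D=B_1\vee B_2$ and prove (b); an AND gate gives (c) in the same way. The inequality for positive extensions follows from (3). For a negative extension $q$, equation (3) reads

$$\gamma_q(A)=\sigma_q+\gamma_q(B_1)+\gamma_q(B_2).$$

If the last two terms are both at least 1, we are done. Otherwise, say $\gamma_q(B_2)=0$. Then $\gamma_q(B_1)=\gamma_q(D)\ge1$, and it suffices to show that $\sigma_q\ge1$.

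Assume that $\sigma_q=0$. The sides of $B_1$ are those of $D$ together with the OR-side $B_2$. So $q$ and the positive pin of $R$, if there is one, form a guard $R'$ for $B_1$. Moreover $S\cup R'\in\mathcal K$, because $S\cup R'\subseteq S_1\cup\{q\}\in\mathcal K$. This contradicts the choice of $D$. □

**Lemma 9.** *If $h\Rightarrow F\Rightarrow g$ for some read-$k$ monotone formula $F$, then $(h,g)$ has width at most $6k^2$.*

*Proof.* Given a system $\mathcal K$, we grow a set $S\in\mathcal K$ together with an auxiliary binary tree whose nodes are subformulas of $F$. At the start $S=\emptyset$, and the tree consists of one *open* leaf, $F$.

To *expand* an open leaf $A$, apply Lemma 8 and replace $S$ by $S'$. In case (a) the leaf becomes *closed*. In cases (b) and (c) it becomes an OR node or an AND node, respectively, with open children $B_1$ and $B_2$. Children are disjoint proper subformulas of their parent, so only finitely many expansions are possible.

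Each node $v$ of the auxiliary tree carries a pair $(\alpha_v,\beta_v)$:

- An open leaf has $(1,1)$.
- A closed leaf has $(\infty,1)$ if all positive extensions had infinite cost on it when it was closed, and $(1,\infty)$ otherwise.
- An OR node with children $v_1,v_2$ has $(\min\{\alpha_{v_1},\alpha_{v_2}\},\ \beta_{v_1}+\beta_{v_2})$.
- An AND node with children $v_1,v_2$ has $(\alpha_{v_1}+\alpha_{v_2},\ \min\{\beta_{v_1},\beta_{v_2}\})$.

An expansion never decreases any of these numbers. By (1), the conclusions of Lemma 8 remain true as $S$ grows. Induction from the leaves therefore shows that, at all times,

$$\hat\gamma_p(v)\ge\alpha_v\quad\text{and}\quad\hat\gamma_q(v)\ge\beta_v \tag{4}$$

for every positive extension $p$ and every negative extension $q$ of $S$.

While both numbers of the root are at most $k$, we make a *walk* down from the root. At an OR node we move to a child with least $\alpha$, and at an AND node to a child with least $\beta$. Neither number increases along the walk, so it ends at an open leaf. We expand that leaf.

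When this process stops, one number of the root exceeds $k$. By (2) and (4), $S$ has no extension of the corresponding sign, so $S$ is terminal.

It remains to count the walks. Let $m_v$ be the number of walks that visit $v$. Let $(a_v,b_v)$ be the pair of $v$ at the start of the last of these walks, or $(1,1)$ if there is none. We prove by induction on the final tree that

$$m_v\le 2a_vb_v-1.$$

This is clear if $m_v\le1$, and in particular for leaves. Otherwise suppose, by symmetry, that $v$ is an OR node with children $v_1,v_2$. Then $m_v=1+m_{v_1}+m_{v_2}$.

Whenever a walk enters $v_i$, we have $\alpha_{v_i}=\alpha_v\le a_v$. Hence $a_{v_i}\le a_v$, which is also true if no walk enters $v_i$. At the start of the last walk through $v$, both children exist. At that moment $\beta_{v_i}\ge b_{v_i}$, because no later walk visits $v_i$ and the numbers never decrease. Hence $b_{v_1}+b_{v_2}\le b_v$. It follows that

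$$m_v\le 1+(2a_vb_{v_1}-1)+(2a_vb_{v_2}-1)\le 2a_vb_v-1.$$

At the root, $a_v,b_v\le k$. So there are fewer than $2k^2$ walks, and each adds at most three pins to $S$. □

Lemmas 2, 6 and 9, with $F$ a formula for the target, give our main result.

**Theorem 10.** *Let $f$ be computed by a read-$k$ monotone formula of any depth. Given only $n$ and membership queries, LEARN finds the minimal DNF and CNF of $f$ deterministically in time $(n+d(f)+c(f))^{\mathcal O(k^2)}$. It asks at most $(n+1)(d(f)+c(f))$ queries.*

The equivalence test also has consequences outside learning.

**Corollary 11.** *Fix $k$. The equivalence of a monotone DNF and a monotone CNF can be decided in polynomial time whenever one of them is equivalent to a read-$k$ monotone formula. Moreover, given a monotone DNF equivalent to such a formula, the clauses of its minimal CNF can be listed in incremental polynomial time. The read-$k$ formula need not be given.*

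*Proof.* The DNF $h$ implies the CNF $g$ if and only if every term meets every clause. Check this first, and then apply Lemmas 6 and 9.

For the listing, let $g$ consist of the clauses found so far. A gap, enlarged to a maximal false assignment of $h$, yields a new clause. If there is no gap, the list is complete. Each step takes time $M^{\mathcal O(k^2)}$. □

To compare Theorem 10 with the earlier classes, take $m\ge3$ and the read-twice formula

$$\Big[(y_1\vee\dots\vee y_m)\wedge\bigwedge_{i=1}^m(x_i\vee y_i)\Big]\ \vee\ (w_1\wedge\dots\wedge w_m)\ \vee\ \bigvee_{i=1}^m(z_i\wedge w_i).$$

It has $4m$ variables, $2^m+m$ terms and $(m+1)(2^m-1)$ clauses. So both normal forms have read and degeneracy $N^{1-o(1)}$. The intersections of the terms with $\{x_1,\dots,x_m\}$ are exactly its proper subsets, and the same holds for the clauses and $\{z_1,\dots,z_m\}$. So both forms have VC-dimension at least $m-1$ and conformality at least $m$. The function is not read-once, since a term and a clause share more than one variable. It is not 2-monotonic, since $\{z_1,w_1\}$ and $\{z_2,w_2\}$ are true while $\{z_1,z_2\}$ and $\{w_1,w_2\}$ are false.

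## 4 Learning formulas with more general gates

Rewriting other gates in terms of AND and OR can multiply the number of occurrences of a variable at every level. Theorem 10 therefore does not apply directly, even to majority gates with three inputs. We show that the same algorithm still runs in polynomial time.

Let $\varphi$ be a monotone function with inputs $1,\dots,m$. A set of inputs is *true* if setting them to 1 forces $\varphi=1$, and *blocking* if setting them to 0 forces $\varphi=0$. Every true set meets every blocking set.

**Definition 12.** For $r\ge0$, the basis $\mathcal B_r$ consists of the monotone functions, constants included, whose inputs can be numbered so that the following holds: if $r<i<j$ and $P$ is a true set with $j\in P$ and $i\notin P$, then $(P\setminus\{j\})\cup\{i\}$ is true.

The basis $\mathcal B_0$ is the class of 2-monotonic positive functions. It contains every threshold function with nonnegative weights, as one sees by sorting the inputs by decreasing weight. The basis $\mathcal B_r$ contains $\mathcal B_0$ and every monotone function of at most $r$ inputs.

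A formula over $\mathcal B_r$ may use any of these functions as gates, with unbounded fan-in. The definition of cost, fact (2) and Proposition 7 use only monotonicity, so they apply unchanged. The rule for costs becomes

$$\gamma_p\big(\varphi(A_1,\dots,A_m)\big)=\min_P\sum_{i\in P}\gamma_p(A_i), \tag{5}$$

where $P$ ranges over the true sets if $p$ is positive and over the blocking sets if $p$ is negative.

Fix a system $\mathcal K$. Whenever we add pins to a set below, the result stays in $\mathcal K$. We call $S\in\mathcal K$ *one-sided* for a set $\mathcal P$ of pins if it has no positive extension in $\mathcal P$ or has no negative extension in $\mathcal P$. By (1), adding pins preserves this property.

**Lemma 13.** *Let $A$ be a formula over $\mathcal B_r$, let $a,b\ge0$ be integers, and let $s=a+b$. Let $\mathcal P$ be a set of pins whose positive members have cost at most $a$ on $A$ and whose negative members have cost at most $b$ on $A$. Then every $S\in\mathcal K$ can be made one-sided for $\mathcal P$ by adding at most $t_s=(5(r+s+1))^s$ pins.*

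*Proof.* We use induction on $s$, for all $A$, $\mathcal P$ and $S$ simultaneously. If $s=0$, add one extension from $\mathcal P$, if there is any, and apply Proposition 7(i). Now let $s\ge1$ and put $\tau=2t_{s-1}+1$.

Consider a formula $B$ over $\mathcal B_r$ and a set $\mathcal Q$ of pins with integer weights $\omega_p\ge\gamma_p(B)$. Suppose that positive pins have weight at most $a$ and negative pins have weight at most $b$. A *full pair over* $S'\in\mathcal K$ consists of a positive $p\in\mathcal Q$ of weight $a$ and a negative $q\in\mathcal Q$ of weight $b$ such that $S'\cup\{p,q\}\in\mathcal K$. If there is no full pair over $S'$, there is none over any superset of $S'$.

*Claim. If there is no full pair over $S'$, then $S'$ can be made one-sided for $\mathcal Q$ by adding at most $\tau$ pins.*

To prove the claim, let $\mathcal Q_1$ be $\mathcal Q$ without its positive pins of weight $a$, and let $\mathcal Q_2$ be $\mathcal Q$ without its negative pins of weight $b$. Make the set one-sided for $\mathcal Q_1$ and then for $\mathcal Q_2$, using the induction hypothesis for $B$ with bounds $(a-1,b)$ and $(a,b-1)$. If $a=0$ or $b=0$, the corresponding step needs no pins.

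Suppose that extensions of both signs remain in $\mathcal Q$. The negative ones lie in $\mathcal Q_1$, so the positive ones do not, and they all have weight $a$. Likewise the negative ones all have weight $b$. Add one positive extension $p\in\mathcal Q$. A negative extension in $\mathcal Q$ of the resulting set would form a full pair with $p$, so there is none. This proves the claim.

For each $p\in\mathcal P$ we now fix an optimal certificate. Start at the root of $A$. At each gate reached, choose a set that attains the minimum in (5), and continue to the inputs in that set. We say that $p$ *uses* the nodes reached. The cost of $p$ on a used gate is the sum of its costs on the used inputs. Let $\mathcal P_D$ be the set of pins that use the node $D$, with weights $\gamma_p(D)$.

*Step 1: reducing to one gate.* If $\mathcal P_A=\mathcal P$ has no full pair over $S$, the claim finishes the proof. Otherwise let $D$ be a deepest node such that $\mathcal P_D$ has a full pair $p_0,q_0$ over $S$. Put $S_1=S\cup\{p_0,q_0\}$.

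Every extension $p\in\mathcal P$ of $S_1$ uses $D$. Indeed, suppose that $p$ is positive and uses a proper ancestor $E$ of $D$. Its true set at $E$ meets the blocking set of $q_0$ in some input $E'$. If $E'$ does not lead to $D$, then $\gamma_{q_0}(E')=0$, because $\gamma_{q_0}(E)\le b=\gamma_{q_0}(D)$. Proposition 7(i) then gives $\gamma_p(E')=\infty$, which is impossible for a used node. So $p$ uses the next node on the path to $D$. The argument for negative $p$ is dual.

If $D$ is a leaf, Proposition 7(ii) shows that $S_1$ is one-sided for $\mathcal P$. So let $D=\varphi(D_1,\dots,D_m)$, with the inputs numbered as in Definition 12. Call input $i$ *decided* if the current set is one-sided for $\mathcal P_{D_i}$. By the choice of $D$ and the claim, any one input can be decided by adding at most $\tau$ pins.

*Step 2: deciding an initial segment of the inputs.* For $p\in\mathcal P_D$, let $P_p$ be its chosen set at $D$, and put

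$$\omega_p(j)=\sum_{i\in P_p,\ i\ge j}\gamma_p(D_i).$$

Call an index $j$ with $r<j\le m$ *good* if $\mathcal P_D$ contains a positive $p_1$ and a negative $q_1$ with

$$\omega_{p_1}(j)=a,\qquad \omega_{q_1}(j)=b,\qquad S_1\cup\{p_1,q_1\}\in\mathcal K.$$

If no index is good, put $j=\min\{r,m\}$ and decide the inputs $1,\dots,j$.

Otherwise let $j$ be the largest good index, add its pins $p_1,q_1$, and write $P=P_{p_1}$ and $Q=P_{q_1}$. An input $i<j$ in $P$ has cost 0 for $p_1$, and an input $i<j$ in $Q$ has cost 0 for $q_1$. By Proposition 7(i), these inputs are already decided. Let

$$I=P\cap Q,\qquad Z=\{i: r<i<j,\ i\notin P\cup Q\}.$$

No $D_i$ has cost 0 for both $p_1$ and $q_1$, since an assignment that agrees with both pins would then give $D_i$ both values. Hence $I\subseteq\{j,\dots,m\}$ and $|I|\le a+b=s$.

If $|Z|\ge|I|$, Definition 12 lets us replace the elements of $I$ in $P$, one at a time, by distinct elements of $Z$. The result is a true set disjoint from the blocking set $Q$, which is impossible. So $|Z|\le s-1$. The undecided inputs among $1,\dots,j$ all lie in $\{1,\dots,r\}\cup Z\cup\{j\}$, so there are at most $r+s$ of them. Decide them.

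In both cases we reach a set $S_2\supseteq S_1$ for which the inputs $1,\dots,j$ are decided, and $|S_2\setminus S|\le4+(r+s)\tau$.

*Step 3: the remaining inputs.* Let $\mathcal Q$ be the set of extensions of $S_2$ in $\mathcal P$. By Step 1, they all use $D$. For $i\le j$, put $e_i=1$ if a positive pin of $\mathcal Q$ uses $D_i$, and $e_i=0$ otherwise. Since input $i$ is decided, $e_i=0$ whenever a negative pin of $\mathcal Q$ uses $D_i$. Consider

$$B=\varphi(e_1,\dots,e_j,D_{j+1},\dots,D_m).$$

Its top gate, regarded as a function of the last $m-j$ inputs, belongs to $\mathcal B_r$. For $p\in\mathcal Q$, the set $P_p\cap\{j+1,\dots,m\}$ is true for this gate if $p$ is positive, and blocking if $p$ is negative. Hence $\gamma_p(B)\le\omega_p(j+1)$.

Give $p\in\mathcal Q$ the weight $\omega_p(j+1)$. There is no full pair over $S_2$. If $j<m$, such a pair would make $j+1$ good. If $j=m$, all weights are 0, whereas $a+b\ge1$. By the claim, at most $\tau$ further pins make the set one-sided for $\mathcal Q$. By (1), it is then one-sided for $\mathcal P$.

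The total number of pins added is at most

$$4+(r+s+1)(2t_{s-1}+1)\le5(r+s+1)\,t_{s-1}\le t_s.\qquad\square$$

**Theorem 14.** *For fixed $k$ and $r$, read-$k$ formulas over $\mathcal B_r$, of any depth and fan-in, are exactly learnable from membership queries in time polynomial in $N=n+d(f)+c(f)$. More precisely, LEARN asks at most $(n+1)(d(f)+c(f))$ queries and runs in time $N^{\mathcal O(w)}$, where $w=(5(r+2k+1))^{2k}$. Corollary 11 also holds for these formulas.*

*Proof.* Let $h\Rightarrow F\Rightarrow g$, where $F$ is such a formula. By (2), Lemma 13 applies to any system with $A=F$, $a=b=k$, $S=\emptyset$, and $\mathcal P$ the set of all pins. It gives a terminal set of at most $w$ pins. So $(h,g)$ has width at most $w$, and Lemmas 2 and 6 give the learning bounds. The proof of Corollary 11 goes through with this width bound in place of Lemma 9. □

The running time does not depend on the weights of threshold gates. This gives an application to covering constraints.

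**Corollary 15.** *Fix $k$. Let $W$ be a nonnegative rational $m\times n$ matrix with at most $k$ nonzero entries in each column, and let $\theta\in\mathbb Q^m$. The minimal solutions $x\in\{0,1\}^n$ of $Wx\ge\theta$ can be listed in time polynomial in the size of the input and the output.*

*Proof.* The indicator $f$ of the solutions is an AND of threshold gates, which is a read-$k$ formula over $\mathcal B_0$. Membership queries are answered by evaluating the inequalities. If $f(1,\dots,1)=0$, there is nothing to list.

Otherwise we use the following theorem of [**BE+02**]: a feasible monotone system of $m$ linear inequalities in $n$ variables, over an integer box, has at most $mn$ times as many maximal infeasible vectors as minimal feasible vectors. Hence $c(f)\le mn\,d(f)$, and Theorem 14 applies. □

## 5 Conclusions

A bound on the number of occurrences of each variable is enough to make monotone formulas learnable from membership queries in time polynomial in their DNF and CNF sizes. No bound on the depth is needed, and the gates may be arbitrary 2-monotonic functions. The algorithm is correct for every monotone target, and the formula enters only in the analysis of its running time. Any other class of bounded width would be learned in polynomial time by the same algorithm.

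Several questions remain. Every monotone $f$ has a read-$d(f)$ formula, so [**KKW26**] excludes a bound polynomial in both $N$ and $k$ under the Exponential Time Hypothesis. We do not know whether time $\phi(k)N^{\mathcal O(1)}$ is possible for some function $\phi$. We also do not know whether the exponent in Theorem 14 can be made polynomial in $k$. Finally, our proofs need monotone gates, and they leave open the case of monotone functions computed by read-$k$ formulas with negations.

## References

[**AMH94**] L.V. Allis, M. van der Meulen, and H.J. van den Herik. Proof-number search. *Artificial Intelligence*, 66, (1994), 91-124.

[**Ang88**] D. Angluin. Queries and concept learning. *Machine Learning*, 2, (1988), 319-342.

[**AHK93**] D. Angluin, L. Hellerstein, and M. Karpinski. Learning read-once formulas with queries. *Journal of the ACM*, 40, (1993), 185-210.

[**BI95**] J.C. Bioch and T. Ibaraki. Complexity of identification and dualization of positive Boolean functions. *Information and Computation*, 123, (1995), 50-63.

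[**BE+02**] E. Boros, K. Elbassioni, V. Gurvich, L. Khachiyan, and K. Makino. Dual-bounded generating problems: all minimal integer solutions for a monotone system of linear inequalities. *SIAM Journal on Computing*, 31, (2002), 1624-1643.

[**BHIK97**] E. Boros, P.L. Hammer, T. Ibaraki, and K. Kawakami. Polynomial-time recognition of 2-monotonic positive Boolean functions given by an oracle. *SIAM Journal on Computing*, 26, (1997), 93-109.

[**BHHK94**] N.H. Bshouty, T.R. Hancock, L. Hellerstein, and M. Karpinski. An algorithm to learn read-once threshold formulas, and transformations between learning models. *Computational Complexity*, 4, (1994), 37-61.

[**Dom96**] C. Domingo. Exact learning of subclasses of CDNF formulas with membership queries. *COCOON'96, Lecture Notes in Computer Science*, 1090, (1996).

[**DMP99**] C. Domingo, N. Mishra, and L. Pitt. Efficient read-restricted monotone CNF/DNF dualization by learning with membership queries. *Machine Learning*, 37, (1999), 89-110.

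[**EGM03**] T. Eiter, G. Gottlob, and K. Makino. New results on monotone dualization and generating hypergraph transversals. *SIAM Journal on Computing*, 32, (2003), 514-537.

[**EGR26**] K. Elbassioni, R. Gajjala, and S. Ray. Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time. arXiv:2612.11633, (2026).

[**FK96**] M.L. Fredman and L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms*, 21, (1996), 618-628.

[**GK99**] V. Gurvich and L. Khachiyan. On generating the irredundant conjunctive and disjunctive normal forms of monotone Boolean functions. *Discrete Applied Mathematics*, 96-97, (1999), 363-373.

[**KBEG07**] L. Khachiyan, E. Boros, K. Elbassioni, and V. Gurvich. On the dualization of hypergraphs with bounded edge-intersections and other related classes of hypergraphs. *Theoretical Computer Science*, 382, (2007), 139-150.

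[**KKW26**] Y. Kobayashi, K. Kurita, and K. Wasa. An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473, (2026).

[**KV00**] P.G. Kolaitis and M.Y. Vardi. A game-theoretic approach to constraint satisfaction. *Proceedings of AAAI*, (2000), 175-181.

[**MI97**] K. Makino and T. Ibaraki. The maximum latency and identification of positive Boolean functions. *SIAM Journal on Computing*, 26, (1997), 1363-1383.

[**Mar24**] A. Mary. Enumeration of minimal transversals of hypergraphs of bounded VC-dimension. arXiv:2407.00694, (2024).

[**McA88**] D.A. McAllester. Conspiracy numbers for min-max search. *Artificial Intelligence*, 35, (1988), 287-310.
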